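\documentclass[12pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\inter}{int}

\title{The least bias of Bayes estimators with arbitrarily many groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fixed smooth prior with a second-order unbiased posterior mean exists exactly when an integrability condition holds. We determine what arbitrary joint priors can achieve when $m$ groups, each of $n$ i.i.d.\ observations, have separate parameters. The model is assumed to be smooth on a compact rectangle and to satisfy an injectivity condition, which covers full exponential families in any smooth parameterization. Over all priors, including hierarchical, singular and sample-size-dependent ones, the least worst-case root mean square bias on an interior rectangle is $\{\beta+o(1)\}/n$, uniformly in $m$. The constant $\beta$ is explicit and vanishes exactly under the integrability condition. If $\beta>0$, the least worst-case ratio of the mean squared error of a linear combination to its information bound is asymptotic to $1+\beta^{2}m/n$. An estimator that is not a posterior mean attains the ratio one whenever $m=o(n^{2})$. The proofs start from a dimension-free inequality by which, for every prior, the bias of the posterior mean controls the contraction of the whole posterior.
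\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

In a regular model with $n$ observations, the posterior mean usually has a bias of order $n^{-1}$. \citet{hartigan1965} found that this term disappears when the prior density solves $\nabla\log\pi=\phi$, where $\phi$ is a vector field computed from the Fisher information. \citet{miyata2024} identified models in which the squared Jeffreys prior is a solution. \citet{sakai2024} extended the equation to non-i.i.d.\ data and showed that it is solvable precisely when $\phi$ has a symmetric Jacobian. This integrability condition fails for the shape and scale of a gamma distribution. When it fails, one can give up the posterior and use the adjusted score of \citet{firth1993} or the diffusion-based estimators of \citet{yano2026}.

A bias of order $n^{-1}$ matters most when estimates are added. If $m$ areas or studies each provide $n$ observations, a total has a bias of order $m/n$ and a standard error of order $(m/n)^{1/2}$. The bias dominates once $m$ is much larger than $n$, as in the incidental parameter problem of \citet{neyman1948}. Aggregation over small areas motivated the unbiased priors of \citet{meng2002}, and the same accumulation of bias motivated the robust priors of \citet{arellano2009} and \citet{yan2026} for panel data.

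\subsection{Motivation and contributions}

The integrability condition concerns a fixed smooth prior for a single group. With many groups, however, one would normally use a joint prior, under which every estimate depends on all the data. Such a prior may be hierarchical, it may be singular, as mixtures over partitions are, and it may change with $m$ and $n$. It is natural to ask whether this freedom can remove a bias that no independent prior removes. Laplace's method cannot answer the question, because the dimension is unrestricted and the posterior need not even be consistent.

We answer it for smooth models on a compact rectangle that satisfy an injectivity condition (Assumptions~\ref{asm:smooth} and~\ref{asm:twist}). The true parameters range over an interior rectangle. Nothing is assumed about the prior or about the size of $m$ relative to $n$. There are three main results.

First, for every prior, the mean squared distance of a posterior draw from the truth is at most a constant times the sum of $n^{-1}$ and the worst-case mean squared bias (Theorem~\ref{thm:contraction}). The constant is free of $m$, $n$ and the prior.

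Second, the least worst-case bias over all priors is $\{\beta+o(1)\}/n$ uniformly in $m$, where $\beta$ is the distance of $\phi$ from the gradient fields (Theorem~\ref{thm:bias}). Independent smooth priors approach this value, so pooling does not lower it, however many groups are pooled. The lower bound also applies to every estimator that is admissible under squared error.

Third, when $\beta>0$, the best posterior mean has a worst-case mean squared error for linear combinations that exceeds the information bound by the asymptotic factor $1+\beta^{2}m/n$ (Theorem~\ref{thm:efficiency}). A second-order condition on one group therefore decides a first-order question about many groups.

Gradient corrections are familiar from the theory of admissibility in a fixed dimension; see \citet{brown1971} for the normal mean, and \citet{ghosh1981} and \citet{hartigan2012} for the second-order theory. The closest impossibility result that we know in high dimensions is due to \citet{ritov2014}. In the white noise model, they showed that any prior on a smoothness class misses the parametric rate for some linear functional. Their argument uses coordinates whose range is shorter than the noise level. Here every group is estimable at the usual rate, and the obstruction comes from the curl of $\phi$.

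\section{Main results}\label{sec:main}

\subsection{Bias and posterior contraction}

This subsection gives the setting and the contraction inequality. All proofs are in Appendix~\ref{sec:proofs}.

A rectangle is always compact with non-empty interior. Fix rectangles $\Theta\subset\mathbb{R}^{p}$ and $U\subset\inter\Theta$, and a family of densities $f(x\mid u)$, $u\in\Theta$. The data $X=(X_{ij})$ are independent, with
\[
X_{ij}\sim f(\cdot\mid\theta_{i})\quad(i=1,\ldots,m;\ j=1,\ldots,n),\qquad
\theta=(\theta_{1},\ldots,\theta_{m})\in\Theta^{m}.
\]
The letters $u,v$ denote points of $\Theta$, and $r,s,t$ index their coordinates. Write $l(x,u)=\log f(x\mid u)$, let $I(u)$ be the Fisher information of one observation, and let $I^{rs}$ be the entries of $I^{-1}$. Define
\[
K(u,v)=E_{u}\{l(\cdot,u)-l(\cdot,v)\},\qquad \xi(u,v)=-\nabla_{u}K(u,v).
\]

\begin{assumption}\label{asm:smooth}
(i) The densities are positive and $l(x,\cdot)\in C^{4}(\Theta)$; (ii) the derivatives of $l(x,\cdot)$ of orders one to four are bounded in norm by a function $M(x)\geq1$ with $\sup_{u}E_{u}M^{k}<\infty$ for every $k$; (iii) $I(u)$ is positive definite on $\Theta$.
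\end{assumption}

\begin{assumption}\label{asm:twist}
There is $c>0$ such that $|\xi(u,v)-\xi(u,v')|\geq c|v-v'|$ for all $u,v,v'\in\Theta$.
\end{assumption}

Assumption~\ref{asm:twist} is a uniform version of the twist condition of optimal transport \citep{villani2009} for the cost $K$. Example~\ref{ex:families} verifies it for several classes of models.

A prior is any probability measure $\Pi$ on $\Theta^{m}$. Improper priors add nothing, since the likelihood is continuous and positive on a compact set. Let $\eta=(\eta_{1},\ldots,\eta_{m})$ be a draw from the posterior $\Pi(\cdot\mid X)$, let $\hat{\theta}^{\Pi}$ be the posterior mean, and let
\[
b(\theta)=(b_{1}(\theta),\ldots,b_{m}(\theta))=E_{\theta}(\hat{\theta}^{\Pi})-\theta .
\]
For $x\in(\mathbb{R}^{p})^{m}$ we use the normalized norm $\|x\|^{2}=m^{-1}\sum_{i}|x_{i}|^{2}$.

\begin{theorem}\label{thm:contraction}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:twist} hold, and let $U_{0}\subset\inter U$ be a rectangle. There is a constant $C$ such that, for all $m,n\geq1$ and every prior $\Pi$,
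\[
\sup_{\theta\in U_{0}^{m}}E_{\theta}\int\|\eta-\theta\|^{2}\,\Pi(d\eta\mid X)
\leq C\Big\{\frac{1}{n}+\sup_{\theta\in U^{m}}\|b(\theta)\|^{2}\Big\}.
\]
\end{theorem}

No prior mass condition appears. By Jensen's inequality, the right-hand side also bounds the mean squared error of $\hat{\theta}^{\Pi}$. Thus a posterior mean cannot obtain a small bias at the price of a variance of larger order than $n^{-1}$.

\subsection{The least bias over all priors}

Hartigan's vector field and the integrability condition of \citet{sakai2024} are
\begin{gather}
\phi_{t}=\sum_{r,s}I^{rs}\,\partial_{s}I_{tr}\quad(t=1,\ldots,p),\notag\\
\partial_{s}\phi_{t}=\partial_{t}\phi_{s}\ \text{ on }U\quad(s,t=1,\ldots,p).\label{eq:integrability}
\end{gather}
For a matrix field $A$, put $(\dv A)_{r}=\sum_{s}\partial_{s}A_{rs}$, so that $\phi=-I\dv I^{-1}$. We measure the failure of \eqref{eq:integrability} by
\begin{equation}\label{eq:beta}
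\beta=\inf_{h\in C^{\infty}(\mathbb{R}^{p})}\ \sup_{U}\ \{(\nabla h-\phi)\tp I^{-1}(\nabla h-\phi)\}^{1/2}.
\end{equation}
Integrating along any closed curve in $U$ shows that $\beta$ is at least $|\oint\phi|$ divided by the Fisher length of the curve.

We first record what can be done one group at a time. Let $\ell_{i}(v)=\sum_{j}l(X_{ij},v)$. For a $C^{2}$ field $W$ of positive definite matrices on $\Theta$, define
\[
\hat{\theta}_{i}^{W}=\Big\{\int_{\Theta}W(v)e^{\ell_{i}(v)}dv\Big\}^{-1}\int_{\Theta}W(v)\,v\,e^{\ell_{i}(v)}dv .
\]

\begin{proposition}\label{prop:single}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:twist}, uniformly for $\theta_{i}\in U$, the estimator $\hat{\theta}_{i}^{W}$ has bias $n^{-1}W^{-1}\dv(WI^{-1})+O(n^{-3/2})$ and covariance matrix $n^{-1}I^{-1}+O(n^{-3/2})$.
\end{proposition}

For $W=\pi\,\Id$, this is the known bias $n^{-1}I^{-1}(\nabla\log\pi-\phi)$ of a posterior mean, with a uniform remainder. For $W=I$, the term of order $n^{-1}$ vanishes whether or not \eqref{eq:integrability} holds. The estimator $\hat{\theta}^{I}$ is the Bayes rule for the flat prior under information-weighted quadratic loss, and in general it is not a posterior mean.

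Now define the worst-case root mean square bias of a joint prior by
\[
B_{m,n}(\Pi)=\sup_{\theta\in U^{m}}\Big\{\frac{1}{m}\sum_{i=1}^{m}b_{i}(\theta)\tp I(\theta_{i})b_{i}(\theta)\Big\}^{1/2}.
\]

\begin{theorem}\label{thm:bias}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:twist},
\[
\lim_{n\to\infty}\ \sup_{m\geq1}\ \Big|\,n\inf_{\Pi}B_{m,n}(\Pi)-\beta\,\Big|=0,
\]
where the infimum is over all priors on $\Theta^{m}$. Moreover, $\beta=0$ if and only if \eqref{eq:integrability} holds.
\end{theorem}

The proof also shows that the bias cannot be confined to a few groups, so it is visible in unweighted subtotals.

\begin{corollary}\label{cor:subtotal}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:twist} hold, and suppose that \eqref{eq:integrability} fails. There are $c>0$ and $n_{0}$ with the following property. For all $n\geq n_{0}$, all $m\geq1$ and every prior, there exist $\theta\in U^{m}$, a coordinate $r$ and a set $S\subset\{1,\ldots,m\}$ such that $|\sum_{i\in S}b_{ir}(\theta)|\geq cm/n$.
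\end{corollary}

\begin{corollary}\label{cor:admissible}
Under their respective assumptions, the lower bounds in Theorem~\ref{thm:bias} and Corollary~\ref{cor:subtotal} hold for all estimators that are admissible on $\Theta^{m}$ under the loss $\|\hat{\theta}-\theta\|^{2}$.
\end{corollary}

\subsection{Efficiency for linear combinations}

A posterior is meant to serve all linear combinations of the parameters at once. We compare their mean squared errors with the information bound through
\[
R_{m,n}(\hat{\theta})=\sup_{\theta\in U^{m}}\ \sup_{w\neq0}\
\frac{E_{\theta}\{\sum_{i}w_{i}\tp(\hat{\theta}_{i}-\theta_{i})\}^{2}}{n^{-1}\sum_{i}w_{i}\tp I^{-1}(\theta_{i})w_{i}} .
\]

\begin{theorem}\label{thm:efficiency}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:twist} hold.
\begin{enumerate}
\item If \eqref{eq:integrability} fails, then, uniformly in $m\geq1$ as $n\to\infty$,
\[
\inf_{\Pi}R_{m,n}(\hat{\theta}^{\Pi})=\{1+o(1)\}\Big(1+\beta^{2}\,\frac{m}{n}\Big).
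\]
\item If \eqref{eq:integrability} holds, there is a density $\pi$ on $\Theta$ with $\nabla\log\pi=\phi$ on $U$ whose $m$-fold product satisfies $R_{m,n}(\hat{\theta}^{\Pi})\leq1+O(n^{-1/2}+m/n^{2})$.
\item In both cases, $R_{m,n}(\hat{\theta}^{I})\leq1+O(n^{-1/2}+m/n^{2})$.
\end{enumerate}
\end{theorem}

Suppose that $m/n\to\infty$ and $m/n^{2}\to0$. Efficient estimation of all linear combinations is then possible in every model covered by the theorem. Some posterior mean achieves it if \eqref{eq:integrability} holds. Otherwise no posterior mean attains even the optimal rate.

\begin{remark}[Scope]
The bounds are worst-case statements about posterior means. They do not exclude a prior that performs well for one prespecified total or for particular configurations of the groups. The rectangle $\Theta$ may be as large as the assumptions allow, and $\beta$ does not depend on it. We do not treat priors with non-compact support or priors that depend on the data, and we do not claim that Assumption~\ref{asm:twist} is necessary.
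\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Models satisfying the assumptions]\label{ex:families}
Consider a minimal $p$-parameter exponential family with natural parameter $\nu(u)$. Suppose that $\nu$ is smooth and injective, has a non-singular Jacobian, and maps $\Theta$ into the interior of the natural parameter space. Assumption~\ref{asm:smooth} holds because the sufficient statistic has locally bounded moments. If $\dot{\mu}(u)$ is the Jacobian of its mean, then $\xi(u,v)=\dot{\mu}(u)\tp\{\nu(v)-\nu(u)\}$, and Assumption~\ref{asm:twist} follows by compactness.

The assumptions also hold for the weights of a finite mixture of known, linearly independent densities, provided that all weights stay away from zero. In that model, the Jacobian of $\xi(u,\cdot)$ at $v$ is $I(v)$. In any model satisfying Assumption~\ref{asm:smooth}, this Jacobian equals $I(u)$ at $v=u$, so Assumption~\ref{asm:twist} holds on every sufficiently small rectangle.
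\end{example}

\begin{example}[Gamma shape and scale]
Let $u=(\alpha,\sigma)$, and let $\psi'$ be the trigamma function. \citet{sakai2024} computed that $\phi_{1}$ depends only on $\alpha$, whereas
\[
\phi_{2}=-\frac{2}{\sigma}\,\frac{\alpha\psi'(\alpha)}{\alpha\psi'(\alpha)-1}.
\]
The function $\alpha\psi'(\alpha)=\int_{0}^{\infty}(y/\alpha)(1-e^{-y/\alpha})^{-1}e^{-y}dy$ is strictly decreasing, so $\beta>0$ for every $U$. Those authors concluded that no prior independent of $n$ is asymptotically unbiased. Theorem~\ref{thm:bias} excludes uniform second-order unbiasedness on $U^{m}$ for every sequence of priors on $\Theta^{m}$, whatever the rectangle $\Theta\subset(0,\infty)^{2}$ and the number of groups.
\end{example}

\begin{example}[Standardized effect sizes]
Let the observations in a group be $N(d\sigma,\sigma^{2})$, with $u=(d,\sigma)$. Then
\[
I=\begin{bmatrix}1&d/\sigma\\ d/\sigma&(2+d^{2})/\sigma^{2}\end{bmatrix},\qquad
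\phi=-\Big(d,\ \frac{1+d^{2}}{\sigma}\Big).
\]
For $U=[0,a]\times[\sigma_{1},\sigma_{2}]$ and $L=\log(\sigma_{2}/\sigma_{1})$, integration along the boundary gives
\[
\beta\geq\frac{a^{2}L}{2a+\{2^{1/2}+(2+a^{2})^{1/2}\}L}>0 .
\]
For $n\geq4$, multiples of the $t$ statistic and of the sample standard deviation are exactly unbiased for $d$ and $\sigma$, with finite variances. Fix a large $n$ and let $m\to\infty$. These estimators recover all the quantities $m^{-1}\sum_{i\in S}\theta_{ir}$ with worst-case mean squared error $O(m^{-1})$. By Corollary~\ref{cor:subtotal}, the corresponding worst-case error of the posterior mean stays away from zero for every sequence of priors.
\end{example}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{Proofs of the main theoretical results}\label{sec:proofs}

The proofs study the function
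\[
G(\theta)=E_{\theta}\log\{p_{\Pi}(X)/p_{\theta}(X)\},\qquad
p_{\theta}=\exp\Big\{\sum_{i}\ell_{i}(\theta_{i})\Big\},\quad p_{\Pi}=\int p_{\eta}\,\Pi(d\eta).
\]
Moving $\theta$ towards a distant posterior draw increases $G$, whereas a small bias prevents $G$ from changing quickly. This comparison gives first the rate of contraction and then the exact second moments of the posterior. With those moments, the gradient of $G$ determines the bias, and integration against a divergence-free field eliminates $G$.

\subsection{Preliminaries}

Constants $c,C>0$ may depend on the model and on fixed rectangles and functions, but never on $m$, $n$ or $\Pi$. We write $\Delta_{i}=\eta_{i}-\theta_{i}$. The symbols $\bar{E}$ and $\bar{P}$ denote expectation and probability followed by averaging over $i=1,\ldots,m$.

Assumption~\ref{asm:smooth} permits differentiation under the integral sign, and $K$ and $I$ are $C^{3}$. Assumption~\ref{asm:twist} implies identifiability. Compactness and Taylor's theorem then give
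\begin{equation}\label{eq:K}
\begin{gathered}
c|u-v|^{2}\leq K(u,v)\leq C|u-v|^{2},\qquad c|u-v|\leq|\xi(u,v)|\leq C|u-v|,\\
K(u,v)-K(u+x,v)=\xi(u,v)\tp x+O(|x|^{2}).
\end{gathered}
\end{equation}
Let $Z_{i}(u)=n^{-1/2}\sup_{v}|\nabla\ell_{i}(v)-E_{u}\nabla\ell_{i}(v)|$. The Sobolev embedding $W^{1,k}(\Theta)\subset C(\Theta)$, $k>p$, and the Marcinkiewicz--Zygmund inequality give $\sup_{n,u}E_{u}Z_{i}(u)^{k}<\infty$ for every $k$. Integrating along a segment, we obtain
\begin{equation}\label{eq:Z}
|\ell_{i}(v)-\ell_{i}(u)+nK(u,v)|\leq n^{1/2}Z_{i}(u)|v-u| .
\end{equation}
We abbreviate $Z_{i}(\theta_{i})$ to $Z_{i}$.

There is $\kappa\in(0,1/4)$ such that, for every $u\in\Theta$ and every random point $v$ of $\Theta$,
\begin{equation}\label{eq:gap}
|E\xi(u,v)|^{2}\leq(1-4\kappa)E|\xi(u,v)|^{2}+C|Ev-u|^{2}.
\end{equation}
Indeed, if $v'$ is an independent copy of $v$, Assumption~\ref{asm:twist} gives
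\[
E|\xi(u,v)|^{2}-|E\xi(u,v)|^{2}=\tfrac12E|\xi(u,v)-\xi(u,v')|^{2}\geq c\,(E|v-u|^{2}-|Ev-u|^{2}),
\]
and \eqref{eq:gap} follows from \eqref{eq:K}.

The next lemma is a form of the Gibbs variational principle, close to the ascent property of the EM algorithm \citep{dempster1977}. Draw $\theta_{i}\sim q_{i}$ independently, where the $q_{i}$ are probability measures on $\Theta$. Then draw $X$ given $\theta$, and finally draw $\eta\sim\Pi(\cdot\mid X)$. Let $\rho_{i}$ be the marginal density of $X_{i}=(X_{i1},\ldots,X_{in})$, let $P_{u}^{n}$ be the law of one group with parameter $u$, and set
\[
g_{i}(u)=-\KL(P_{u}^{n}\,\|\,\rho_{i}),\qquad
D_{i}=\KL\{\mathcal{L}(X_{i}\mid\eta_{i})\,\|\,P_{\eta_{i}}^{n}\}.
\]

\begin{lemma}\label{lem:variational}
If each $\tau_{i}\in\Theta$ is a measurable function of $\eta_{i}$, then
\begin{gather}
E\{G(\tau)-G(\theta)\}\geq\sum_{i}E\{D_{i}-nK(\tau_{i},\eta_{i})+g_{i}(\tau_{i})-g_{i}(\theta_{i})\},\label{eq:variational}\\
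D_{i}\geq E\{\log\rho_{i}(X_{i})-\ell_{i}(\eta_{i})\mid\eta_{i}\}.\label{eq:Dlower}
\end{gather}
\end{lemma}

\begin{proof}
Put $L=\log(p_{\Pi}/\prod_{i}\rho_{i})$, so that $|L|\leq C\sum_{i,j}M(X_{ij})$. The conditional density of $X$ given $\eta$ is $p_{\eta}e^{-L}/E_{\eta}e^{-L}$. Its divergence from $p_{\eta}$ is
\[
D=-E(L\mid\eta)-\log E_{\eta}e^{-L}.
\]
By Jensen's inequality,
\[
\log E_{\eta}e^{-L}=\log E_{\tau}(e^{-L}p_{\eta}/p_{\tau})\geq-E_{\tau}L-n\sum_{i}K(\tau_{i},\eta_{i}),
\]
where $E_{\eta}$ and $E_{\tau}$ integrate over fresh data. Hence
\[
E_{\tau}L-E(L\mid\eta)\geq D-n\sum_{i}K(\tau_{i},\eta_{i}).
\]
We have $E_{\tau}L=G(\tau)-\sum_{i}g_{i}(\tau_{i})$ and $EL=E\{G(\theta)-\sum_{i}g_{i}(\theta_{i})\}$. The divergence from a product measure is at least the sum of the marginal divergences, so convexity gives $ED\geq\sum_{i}ED_{i}$. This proves \eqref{eq:variational}. The difference between the two sides of \eqref{eq:Dlower} is $\KL\{\mathcal{L}(X_{i}\mid\eta_{i})\,\|\,\rho_{i}\}\geq0$.
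\end{proof}

\subsection{Proof of Theorem~\ref{thm:contraction}}

Write $\xi_{i}=\xi(\theta_{i},\eta_{i})$, $a(\theta)^{2}=E_{\theta}\|\xi\|^{2}$, $\bar{\xi}(\theta)=E_{\theta}\xi$ and $b_{*}=\sup_{U^{m}}\|b\|$. Let $(\cdot,\cdot)$ be the inner product of the norm $\|\cdot\|$.

Apply Lemma~\ref{lem:variational} with $q_{i}$ the point mass at $\theta_{i}$. Then $g_{i}(u)=-nK(u,\theta_{i})$, and \eqref{eq:Z} and \eqref{eq:Dlower} give $ED_{i}\geq nEK(\theta_{i},\eta_{i})-n^{1/2}E(Z_{i}|\Delta_{i}|)$. By \eqref{eq:K} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:subgradient}
\frac{E_{\theta}G(\tau)-G(\theta)}{mn}\geq E_{\theta}(\xi,\tau-\theta)-CE_{\theta}\|\tau-\theta\|^{2}-Cn^{-1/2}a(\theta).
\end{equation}

Let $\epsilon_{k}=\epsilon_{0}k^{-2}$ for $k\geq1$. Define $U_{k}$ by moving each face of $U_{k-1}$ outwards by $\epsilon_{k}\max|\xi|$. For small $\epsilon_{0}$, all the $U_{k}$ lie in $U$. Put $a_{k}=\sup_{U_{k}^{m}}a$.

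Fix $\theta\in U_{k-1}^{m}$, and apply \eqref{eq:subgradient} with $\tau=\theta+\epsilon_{k}\xi\in U_{k}^{m}$. For each realized $\tau$, apply it again with $\tau$ as the true parameter and the constant $\theta$ as the destination. When we average the second inequality and add it to the first, $G$ cancels, leaving
\[
a(\theta)^{2}\leq E_{\theta}(\bar{\xi}(\tau),\xi)+C\epsilon_{k}a_{k}^{2}+C\epsilon_{k}^{-1}n^{-1/2}a_{k}.
\]
By \eqref{eq:gap}, $\|\bar{\xi}(\tau)\|^{2}\leq(1-4\kappa)a_{k}^{2}+Cb_{*}^{2}$. The first term on the right is therefore at most $(1-2\kappa)a_{k}^{2}+Cb_{*}^{2}$. For small $\epsilon_{0}$, it follows that
\[
a_{k-1}^{2}\leq(1-\kappa)a_{k}^{2}+C(b_{*}^{2}+k^{4}/n).
\]
The $a_{k}$ are bounded and $\sum_{k}(1-\kappa)^{k}k^{4}<\infty$, so iteration yields $a_{0}^{2}\leq C(b_{*}^{2}+n^{-1})$. Since $|\Delta_{i}|\leq C|\xi_{i}|$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:single}}

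We drop the group index and denote the true value by $u\in U$. Let $\langle\cdot\rangle$ be the posterior average over $v$ under the flat prior on $\Theta$, and put $\Delta=v-u$. In this proof, random $O(\cdot)$ terms are bounded in every $L^{k}$, uniformly in $u$.

By \eqref{eq:K} and \eqref{eq:Z}, the quantity $\ell(u+n^{-1/2}x)-\ell(u)$ lies between $-Z|x|-C|x|^{2}$ and $Z|x|-c|x|^{2}$. Splitting the posterior integral at $|x|=C(1+Z)$ shows that $\langle|\Delta|^{k}\rangle=O(n^{-k/2})$ for every $k$.

Set $\Psi(v)=n^{-1}I^{-1}(v)\nabla\ell(v)$ and $\Psi_{0}=\Psi(u)$. Insert a smooth cutoff that equals one near $U$ and vanishes near $\partial\Theta$, and integrate by parts. This gives
\begin{equation}\label{eq:parts}
\langle\Psi\rangle=-n^{-1}\dv I^{-1}+O(n^{-3/2}),\qquad
\langle\Psi\Delta\tp\rangle=-n^{-1}I^{-1}+O(n^{-3/2}).
\end{equation}
The Jacobian of $\Psi$ at $u$ is $-\Id+N$, where $N=O(n^{-1/2})$ is centred. Define $\Gamma[A]=\sum_{r,s}A_{rs}E_{u}\partial_{r}\partial_{s}\Psi(u)$. Taylor's theorem gives
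\[
\Psi(v)=\Psi_{0}-\Delta+N\Delta+\tfrac12\Gamma[\Delta\Delta\tp]+O(n^{-1/2})|\Delta|^{2}+O(1)|\Delta|^{3}.
\]
Substitution in \eqref{eq:parts} yields first $\langle\Delta\rangle=\Psi_{0}+O(n^{-1})$, next $\langle\Delta\Delta\tp\rangle=\Psi_{0}\Psi_{0}\tp+n^{-1}I^{-1}+O(n^{-3/2})$, and then
\[
\langle\Delta\rangle=\Psi_{0}+n^{-1}\dv I^{-1}+N\Psi_{0}+\tfrac12\Gamma[\Psi_{0}\Psi_{0}\tp+n^{-1}I^{-1}]+O(n^{-3/2}).
\]
The expected Jacobian of $\Psi$ at the true value is constant in $u$. Differentiating it shows that $E(N\Psi_{0})=-n^{-1}\Gamma[I^{-1}]$. Also $E\Psi_{0}=0$ and $E\Psi_{0}\Psi_{0}\tp=n^{-1}I^{-1}$. Hence $E\langle\Delta\rangle=n^{-1}\dv I^{-1}+O(n^{-3/2})$.

The posterior covariance is $n^{-1}I^{-1}+O(n^{-3/2})$, so
\[
\hat{\theta}^{W}-\langle v\rangle=\langle W\rangle^{-1}\langle W(v)(v-\langle v\rangle)\rangle
=n^{-1}\{W^{-1}\dv(WI^{-1})-\dv I^{-1}\}+O(n^{-3/2}).
\]
This gives the bias. The covariance follows from $\hat{\theta}^{W}-u=\Psi_{0}+O(n^{-1})$. \qed

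\subsection{Proof of Theorem~\ref{thm:bias}}

We first compute the gradient $\nabla_{i}G$ with respect to $\theta_{i}$ by leaving out one observation. Let $\Sigma_{i}$ be the posterior covariance matrix of $\eta_{i}$, and define
\[
J_{rs,t}(u)=E_{u}(\partial_{r}\partial_{s}l\;\partial_{t}l),\quad
T_{rst}(u)=E_{u}(\partial_{r}l\,\partial_{s}l\,\partial_{t}l),\quad
e_{i}=E_{\theta}|\Delta_{i}|^{3}+n^{-2}.
\]

\begin{lemma}\label{lem:gradient}
For every prior and every $\theta\in U^{m}$, with $I$, $J$ and $T$ evaluated at $\theta_{i}$,
\begin{gather}
n^{-1}(\nabla_{i}G)_{t}=(Ib_{i})_{t}+\frac12\sum_{r,s}\{J_{rs,t}E_{\theta}(\Delta_{ir}\Delta_{is})+T_{rst}E_{\theta}\Sigma_{i,rs}\}+O(e_{i}),\label{eq:gradG}\\
n^{-1}(\Id+\partial b_{i}/\partial\theta_{i}\tp)=E_{\theta}(\Sigma_{i})\,I+O(e_{i}).\label{eq:gradb}
\end{gather}
\end{lemma}

\begin{proof}
Put $x=X_{in}$, $M=M(x)$, $\Delta=\Delta_{i}$ and $Y=l(x,\eta_{i})-l(x,\theta_{i})$. Let $\dot{l}$ and $\ddot{l}$ be the gradient and Hessian of $l(x,\cdot)$ at $\theta_{i}$. Let $\langle\cdot\rangle_{0}$ be the posterior average given all the data except $x$. For $0\leq\lambda\leq1$, let $\langle\cdot\rangle_{\lambda}$ be its tilt by $e^{\lambda Y}$, so that $\lambda=1$ gives the full posterior. Write $\Sigma(\lambda)$ for the tilted covariance of $\Delta$, and set
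\[
\Lambda(\lambda)=\log\langle e^{\lambda Y}\rangle_{0},\qquad
\mu_{\lambda}=\langle|\Delta|^{3}\rangle_{\lambda},\qquad\mu=\sup_{\lambda}\mu_{\lambda}.
\]

We claim that $E(M^{k}\mu)=O(e_{i})$ for every $k$. To begin with, $\mu\leq CM^{3}(\mu_{0}+\mu_{1})$. This is trivial if $M^{3}(\mu_{0}+\mu_{1})\geq1$. Otherwise $|Y|\leq M|\Delta|$ gives $|\Lambda'(0)|,|\Lambda'(1)|\leq1$. Convexity then gives $|\Lambda|\leq1$ on $[0,1]$, and $e^{\lambda Y}\leq1+e^{Y}$ gives $\mu\leq C(\mu_{0}+\mu_{1})$.

Next, $\mu_{0}$ is independent of $x$. For a suitable constant $M_{0}$, the event $\{M\leq M_{0}\}$ has probability at least $1/2$, and on it $\mu_{0}\leq C\mu_{1}$. Thus $E(M^{k}\mu_{0})\leq CE\mu_{0}\leq CE\mu_{1}$. Finally, $\mu_{1}$ is bounded and symmetric in $X_{i1},\ldots,X_{in}$. The fourth moment bound for a sample mean therefore gives
\[
E(M^{k}\mu_{1})=E\Big\{\mu_{1}\,n^{-1}\sum_{j}M(X_{ij})^{k}\Big\}\leq CE\mu_{1}+Cn^{-2}.
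\]
This proves the claim.

Derivatives in $\lambda$ are cumulants, and $Y=\dot{l}\tp\Delta+\tfrac12\Delta\tp\ddot{l}\Delta+O(M|\Delta|^{3})$. Expanding in $\lambda$, we obtain
\begin{gather*}
\Lambda(1)=\dot{l}\tp\langle\Delta\rangle_{0}+\tfrac12\langle\Delta\tp\ddot{l}\Delta\rangle_{0}+\tfrac12\dot{l}\tp\Sigma(0)\dot{l}+O(M^{3}\mu),\\
\langle\Delta\rangle_{1}=\langle\Delta\rangle_{0}+\Sigma(0)\dot{l}+O(M^{2}\mu),\\
\langle\Delta\Delta\tp\rangle_{1}=\langle\Delta\Delta\tp\rangle_{0}+O(M\mu),\qquad\Sigma(1)=\Sigma(0)+O(M\mu).
\end{gather*}
The difference $\log(p_{\Pi}/p_{\theta})-\Lambda(1)$ does not involve $x$. Differentiation under the integral and symmetry within the group give
\[
\nabla_{i}G=nE\{\dot{l}\,\Lambda(1)\},\qquad
\Id+\partial b_{i}/\partial\theta_{i}\tp=nE(\langle\Delta\rangle_{1}\dot{l}\tp).
\]
Now substitute the expansions, using $E\dot{l}=0$ and the independence of $x$ and $\langle\cdot\rangle_{0}$. In particular, $E\langle\Delta\rangle_{0}=b_{i}+O(e_{i})$. Both formulas follow.
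\end{proof}

The lower bound rests on the following proposition.

\begin{proposition}\label{prop:circulation}
Let $n\to\infty$ along a sequence, with arbitrary $m=m_{n}$ and with priors such that
\begin{equation}\label{eq:H}
\sup_{U^{m}}m^{-1}\sum_{i}|b_{i}|=O(n^{-1}),\qquad\sup_{U^{m}}\|b\|^{2}=o(n^{-1}).
\end{equation}
Let $Q\subset\inter U$ be a rectangle, let $q\in C^{1}(\Theta)$ be positive with $\int_{Q}q=1$, and let the $\theta_{i}$ be i.i.d.\ with density $q1_{Q}$. For every smooth divergence-free vector field $V$ with compact support in $\inter Q$,
\[
n\bar{E}\{V(\theta_{i})\tp I(\theta_{i})b_{i}(\theta)/q(\theta_{i})\}\to-\int V\tp\phi .
\]
\end{proposition}

We assume \eqref{eq:H} and fix $Q$ and $q$ until this proposition is proved. For any rectangle $U'\subset\inter U$, Theorem~\ref{thm:contraction} gives
\begin{equation}\label{eq:rate}
\sup_{\theta\in U'^{m}}nE_{\theta}\|\Delta\|^{2}\leq C.
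\end{equation}
By \eqref{eq:gradG}, we then have $|\nabla_{i}G|\leq Cn$ and $\sum_{i}|\nabla_{i}G|\leq Cm$ on $U'^{m}$. Consequently, for $\theta,\tau\in U'^{m}$ and every $\delta>0$,
\begin{equation}\label{eq:lipschitz}
|G(\tau)-G(\theta)|\leq C\delta m+Cn\,\#\{i:|\tau_{i}-\theta_{i}|>\delta\}.
\end{equation}

Inequality \eqref{eq:subgradient} loses a constant per group in $G$, which is too much here. We reduce the loss to $o(1)$ by randomizing $\theta$. In the next two lemmas, $Q_{1},\ldots,Q_{m}\subset U'$ are rectangles with sides at least $cn^{-1/4}$, and $q_{i}$ is the normalized restriction of $q$ to $Q_{i}$. All bounds are uniform over these rectangles. The first lemma consists of standard estimates; its expansion is that of \citet{clarke1990}.

\begin{lemma}\label{lem:laplace}
For large $n$, the following hold.
\begin{enumerate}
\item For $u\in Q_{i}$, $\log\rho_{i}(X_{i})\geq\ell_{i}(u)-Z_{i}(u)-(p/2)\log n-C$.
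\item For $u\in\Theta$, $-Cn\dist(u,Q_{i})^{2}-C\log n\leq g_{i}(u)\leq0$.
\item Uniformly over $u$ with $\dist(u,Q_{i}^{c})\geq n^{-1/3}$,
\[
g_{i}(u)=\log q_{i}(u)-\tfrac12\log\det\{nI(u)/(2\pi e)\}+o(1).
\]
If $X_{i}\sim P_{u}^{n}$ and $v$ is drawn from the posterior under $q_{i}$, then $n^{1/2}(v-u)$ is asymptotically $N(0,2I^{-1}(u))$, uniformly over the same $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
A ball of radius $n^{-1/2}$ centred in $Q_{i}$ has $q_{i}$-mass at least $cn^{-p/2}$. Restricting the integral that defines $\rho_{i}$ to the ball around $u$ and using \eqref{eq:Z} proves (1). Restricting it to the ball around the point of $Q_{i}$ nearest to $u$ and using Jensen's inequality proves (2).

For (3), consider the function
\[
x\mapsto\exp\{\ell_{i}(u+n^{-1/2}x)-\ell_{i}(u)\}\,q_{i}(u+n^{-1/2}x)/q_{i}(u),
\]
taken to be zero outside $n^{1/2}(Q_{i}-u)$. It is bounded by $C\exp\{Z_{i}(u)|x|-c|x|^{2}\}$. Together with a Taylor expansion on bounded sets, this shows that its $L^{1}(dx)$ distance from $\exp\{n^{-1/2}x\tp\nabla\ell_{i}(u)-x\tp I(u)x/2\}$ tends to zero in probability. The central limit theorem gives the limit law of $v$. The logarithm of the integral of the function is bounded in absolute value by $C\{1+Z_{i}(u)^{2}\}$, so it is uniformly integrable. Taking its expectation gives the expansion.
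\end{proof}

\begin{lemma}\label{lem:smoothed}
Let $S\subset\{1,\ldots,m\}$ be non-random. Put $A_{i}=\{\eta_{i}\in Q_{i}\}$ for $i\notin S$ and $A_{i}=\emptyset$ for $i\in S$. Suppose that $\tau_{i}\in\Theta$ is a function of $\eta_{i}$ with $\tau_{i}=\eta_{i}$ on $A_{i}$. Then, uniformly in $S$ and $\tau$,
\begin{align*}
m^{-1}E\{G(\tau)-G(\theta)\}\geq{}&n\bar{E}\big[\{K(\theta_{i},\eta_{i})-K(\tau_{i},\eta_{i})-C\dist(\tau_{i},Q_{i})^{2}\}1_{A_{i}^{c}}\big]\\
&+\bar{E}(D_{i}1_{A_{i}})-C(|S|/m)^{1/4}\log n-o(1).
\end{align*}
\end{lemma}

\begin{proof}
We bound the summands in \eqref{eq:variational}. Let $F_{i}$ be the event that $\dist(\theta_{i},Q_{i}^{c})<2n^{-1/3}$ or $|\Delta_{i}|>n^{-1/3}$. By \eqref{eq:rate}, $\bar{P}(F_{i})=O(n^{-1/12})$.

On $A_{i}$ we have $K(\tau_{i},\eta_{i})=0$. By Lemma~\ref{lem:laplace}, the difference $g_{i}(\tau_{i})-g_{i}(\theta_{i})$ is $o(1)$ on $A_{i}\setminus F_{i}$ and at least $-C\log n$ on $A_{i}\cap F_{i}$. These events therefore contribute at least $\bar{E}(D_{i}1_{A_{i}})-o(1)$.

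The event $A_{i}^{c}$ is determined by $\eta_{i}$. Thus \eqref{eq:Dlower}, Lemma~\ref{lem:laplace}(1) and \eqref{eq:Z} give
\[
E(D_{i}1_{A_{i}^{c}})\geq E\big[\{nK(\theta_{i},\eta_{i})-n^{1/2}Z_{i}|\Delta_{i}|-Z_{i}-C\log n\}1_{A_{i}^{c}}\big].
\]
We bound $g_{i}(\tau_{i})-g_{i}(\theta_{i})$ on $A_{i}^{c}$ by Lemma~\ref{lem:laplace}(2). By H\"older's inequality and \eqref{eq:rate}, the terms involving $Z_{i}$ or $\log n$ average to at most $C\bar{P}(A_{i}^{c})^{1/4}\log n$. Since $\bar{P}(A_{i}^{c})\leq\bar{P}(F_{i})+|S|/m$, the lemma follows.
\end{proof}

For a rectangle $Q'$, let $\pr_{Q'}(v)$ be a measurable minimizer of $K(\cdot,v)$ over $Q'$. It equals $v$ when $v\in Q'$.

The bound \eqref{eq:rate} still allows a fraction of order $n^{-1}$ of the $\eta_{i}$ to lie far from the truth. That would be enough to alter the second-order bias. We exclude it by repeating the argument of Theorem~\ref{thm:contraction}, moving only those groups.

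\begin{lemma}\label{lem:jumps}
If the $\theta_{i}$ are i.i.d.\ with density $q1_{Q}$, then $n\bar{P}(|\Delta_{i}|>\delta)\to0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $Q(u)$ be the copy of $Q$ shrunk by the factor $1/\lceil n^{1/4}\rceil$ and centred at $u$. For $z=(z_{1},\ldots,z_{m})$, let $E^{z}$ refer to the choice $Q_{i}=Q(z_{i})$. For a rectangle $U_{0}\subset\inter U$, define
\[
\omega_{n}(U_{0},\delta)=\sup_{z\in U_{0}^{m}}n\bar{E}^{z}\big[|\xi(z_{i},\eta_{i})|^{2}1\{|\eta_{i}-z_{i}|>\delta\}\big],\quad
\omega(U_{0})=\sup_{\delta>0}\limsup_{n}\omega_{n}(U_{0},\delta).
\]
For large $n$, we have $|\eta_{i}-z_{i}|\leq2|\Delta_{i}|$ on the indicated event, so $\omega(U_{0})<\infty$ by \eqref{eq:rate}. We shall show that
\begin{equation}\label{eq:omega}
\omega(U_{0})\leq(1-4\kappa)\,\omega(U_{1})\quad\text{whenever }U_{0}\subset\inter U_{1},\ U_{1}\subset\inter U.
\end{equation}
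Any number of nested rectangles fit between $U_{0}$ and $U_{1}$, so \eqref{eq:omega} forces $\omega(U_{0})=0$. The small rectangles tile $Q$, and hence the law of $\theta$ in the lemma is a mixture of the laws indexed by $z\in Q^{m}$. The lemma then follows from \eqref{eq:K}.

To prove \eqref{eq:omega}, fix $\delta,\delta'>0$ and a small $\epsilon>0$, and let $z\in U_{0}^{m}$. Under $E^{z}$, define
\[
S=\{i:|\eta_{i}-z_{i}|>\delta\},\qquad\zeta_{i}=\xi(z_{i},\eta_{i})1\{i\in S\},\qquad z'=z+\epsilon\zeta\in U_{1}^{m}.
\]
By \eqref{eq:rate}, $E^{z}|S|/m\leq C/(n\delta^{2})$ for large $n$.

For the outward move, apply Lemma~\ref{lem:smoothed} with the empty set as its non-random set. Take $\tau_{i}=z_{i}'$ if $i\in S$, and $\tau_{i}=\pr_{Q(z_{i})}(\eta_{i})$ otherwise. The terms with $i\notin S$ are non-negative. By \eqref{eq:K}, the expression in braces is at least $(\epsilon-C\epsilon^{2})|\zeta_{i}|^{2}-Cn^{-1/4}$ for $i\in S$. By \eqref{eq:lipschitz}, both $G(\tau)-G(z')$ and $G(\theta)-G(z)$ are $O(mn^{-1/4})$. Therefore
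\begin{equation}\label{eq:out}
m^{-1}E^{z}\{G(z')-G(z)\}\geq n(\epsilon-C\epsilon^{2})E^{z}\|\zeta\|^{2}-o(1).
\end{equation}

For the return move, fix a realization of $(S,\zeta)$. Apply Lemma~\ref{lem:smoothed} under $E^{z'}$ with this set $S$. Take $\tau_{i}=z_{i}$ for $i\in S$ and $\tau_{i}=\pr_{Q(z_{i})}(\eta_{i})$ for $i\notin S$, where $\eta$ is now the new posterior draw. With $y_{i}=E^{z'}\{\xi(z_{i}',\eta_{i})\}1\{i\in S\}$, the same estimates give
\begin{equation}\label{eq:back}
\begin{split}
m^{-1}\{G(z)-G(z')\}\geq{}&-n\epsilon(y,\zeta)-Cn\epsilon^{2}\|\zeta\|^{2}\\
&-Cn^{3/4}|S|/m-C(|S|/m)^{1/4}\log n-o(1).
\end{split}
\end{equation}
The second line has $E^{z}$-expectation $o(1)$, by Jensen's inequality.

Since $|E^{z'}\eta_{i}-z_{i}'|^{2}\leq2E^{z'}|b_{i}(\theta)|^{2}+Cn^{-1/2}$, relations \eqref{eq:gap} and \eqref{eq:H} imply
\[
n\|y\|^{2}\leq(1-4\kappa)\,\omega_{n}(U_{1},\delta')+C(\delta'^{2}+n^{-1/2})\,n|S|/m+o(1).
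\]
Average \eqref{eq:back} under $E^{z}$, add \eqref{eq:out}, and use $2(y,\zeta)\leq\|y\|^{2}+\|\zeta\|^{2}$. Uniformly in $z$, this gives
\[
(1-C\epsilon)\,nE^{z}\|\zeta\|^{2}\leq(1-4\kappa)\,\omega_{n}(U_{1},\delta')+C\delta'^{2}/\delta^{2}+o(1).
\]
Take the supremum over $z$, let $n\to\infty$, and then let $\delta'\to0$ and $\epsilon\to0$. Taking the supremum over $\delta$ proves \eqref{eq:omega}.
\end{proof}

\begin{lemma}\label{lem:moments}
Let the $\theta_{i}$ be i.i.d.\ with density $q1_{Q}$. Then $n\bar{E}e_{i}\to0$. For every $C^{1}$ function $h$ with compact support in $\inter Q$,
\[
n\bar{E}\{h(\theta_{i})\Sigma_{i}\}\to\int hI^{-1}q,\qquad
n\bar{E}\{h(\theta_{i})\Delta_{i}\Delta_{i}\tp\}\to2\int hI^{-1}q .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rate}, $n\bar{E}|\Delta_{i}|^{3}\leq C\delta+Cn\bar{P}(|\Delta_{i}|>\delta)$, so Lemma~\ref{lem:jumps} gives $n\bar{E}e_{i}\to0$. Multiply \eqref{eq:gradb} on the right by $nhI^{-1}$ and take expectations. After integration by parts in $\theta_{i}$, the term containing $b_{i}$ averages to $O(\bar{E}|b_{i}|)=o(1)$. This proves the limit for $\Sigma_{i}$.

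For the last limit, take $Q_{i}=Q$, $A_{i}=\{\eta_{i}\in Q\}$ and $\tau_{i}=\pr_{Q}(\eta_{i})$. Since $K(\tau_{i},\eta_{i})\leq K(\theta_{i},\eta_{i})$, we have $|\tau_{i}-\theta_{i}|\leq C|\Delta_{i}|$. Hence \eqref{eq:lipschitz} and Lemma~\ref{lem:jumps} give $E|G(\tau)-G(\theta)|=o(m)$. Both main terms in Lemma~\ref{lem:smoothed} are non-negative, so
\begin{equation}\label{eq:Dsmall}
\bar{E}(D_{i}1_{A_{i}})\to0,\qquad n\bar{E}\big[\{K(\theta_{i},\eta_{i})-K(\tau_{i},\eta_{i})\}1_{A_{i}^{c}}\big]\to0 .
\end{equation}
If $\theta_{i}$ is in the support of $h$, then $\theta_{i}+\epsilon\xi(\theta_{i},\eta_{i})\in Q$ for a small fixed $\epsilon$. Comparing $\tau_{i}$ with this point gives $K(\theta_{i},\eta_{i})-K(\tau_{i},\eta_{i})\geq c|\Delta_{i}|^{2}$. Thus the events $A_{i}^{c}$ contribute $o(1)$ to the required limit.

For $v\in Q$, let $\mathsf{P}_{v}$ be the law of $(X_{i},\theta_{i})$ when $X_{i}\sim P_{v}^{n}$ and $\theta_{i}$ is drawn from the posterior under $q1_{Q}$. Under the actual law, $\theta_{i}$ and $\eta_{i}$ are conditionally independent given $X_{i}$. Therefore
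\[
\KL\{\mathcal{L}(X_{i},\theta_{i}\mid\eta_{i})\,\|\,\mathsf{P}_{\eta_{i}}\}=D_{i}\quad\text{on }A_{i}.
\]
Let $\chi$ be bounded and continuous. Pinsker's inequality, \eqref{eq:Dsmall} and Lemma~\ref{lem:laplace}(3) give
\begin{equation}\label{eq:weak}
\bar{E}\{h(\theta_{i})\chi(n^{1/2}\Delta_{i})1_{A_{i}}\}\to\int h(u)\,E\chi\{N(0,2I^{-1}(u))\}\,q(u)\,du .
\end{equation}
Here $\theta_{i}$ and $\eta_{i}$ may be interchanged as arguments of continuous functions, because $\bar{E}|\Delta_{i}|\to0$.

It remains to prove uniform integrability. The density of $\mathsf{P}_{v}$ with respect to the unconditional law of $(X_{i},\theta_{i})$ is $e^{\ell_{i}(v)}/\rho_{i}(X_{i})$. By \eqref{eq:Z} and Lemma~\ref{lem:laplace}(1), there are constants $c_{1},C_{1}>0$ for which this density is at most
\[
Cn^{p/2}\exp(-2c_{1}n|v-\theta_{i}|^{2}+C_{1}Z_{i}^{2}).
\]
With $H_{i}=(c_{1}n|\Delta_{i}|^{2}-C_{1}Z_{i}^{2})_{+}$, we therefore have
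\[
\int e^{H_{i}}d\mathsf{P}_{\eta_{i}}\leq1+Cn^{p/2}\int_{Q}e^{-c_{1}n|\eta_{i}-u|^{2}}q(u)\,du\leq C .
\]
The Gibbs variational inequality then gives, on $A_{i}$ and for every $\lambda>0$,
\[
\tfrac12E[H_{i}1\{H_{i}>\lambda\}\mid\eta_{i}]\leq D_{i}+\log\int e^{H_{i}1\{H_{i}>\lambda\}/2}d\mathsf{P}_{\eta_{i}}\leq D_{i}+Ce^{-\lambda/2}.
\]
We have $n|\Delta_{i}|^{2}\leq C(H_{i}+Z_{i}^{2})$, and $Z_{i}$ has bounded moments. By \eqref{eq:Dsmall}, $n|\Delta_{i}|^{2}1_{A_{i}}$ is asymptotically uniformly integrable under $\bar{E}$. Hence \eqref{eq:weak} extends to $\chi(x)=xx\tp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circulation}]
Since $V$ is divergence-free, integration by parts in $\theta_{i}$ gives
\[
E\{V(\theta_{i})\tp\nabla_{i}G/q(\theta_{i})\}=0.
\]
Substituting \eqref{eq:gradG} and using Lemma~\ref{lem:moments}, we obtain
\[
n\bar{E}(V\tp Ib_{i}/q)\to-\int\sum_{r,s,t}V_{t}I^{rs}(J_{rs,t}+\tfrac12T_{rst}).
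\]
The identity $\partial_{s}I_{tr}=J_{ts,r}+J_{rs,t}+T_{rst}$ shows that
\[
\sum_{r,s}I^{rs}(J_{rs,t}+\tfrac12T_{rst})=\phi_{t}-\tfrac12\partial_{t}\log\det I .
\]
The last term is a gradient, so its integral against $V$ vanishes.
\end{proof}

We also need the dual form of $\beta$. It is a standard duality, related to the formula for Ma\~n\'e's critical value in \citet{contreras1998}. Let $\mathcal{V}$ be the space of smooth divergence-free fields with compact support in $\inter U$.

\begin{lemma}\label{lem:dual}
We have $\beta=\sup\{\int V\tp\phi:V\in\mathcal{V},\ \int(V\tp IV)^{1/2}\leq1\}$. This number is zero if and only if \eqref{eq:integrability} holds.
\end{lemma}

\begin{proof}
Call the supremum $\beta'$. Since $\int V\tp\nabla h=0$, we have $\beta'\leq\beta$. By the Hahn--Banach theorem in $L^{1}$, there is a field $y$ with $y\tp I^{-1}y\leq\beta'^{2}$ almost everywhere and $\int V\tp(\phi-y)=0$ for all $V\in\mathcal{V}$.

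For a test function $\chi$ and $s\neq t$, the field with $V_{t}=\partial_{s}\chi$, $V_{s}=-\partial_{t}\chi$ and other components zero belongs to $\mathcal{V}$. Thus $\phi-y$ has zero curl as a distribution, and it is the gradient of a Lipschitz function on $U$. Dilate this function slightly about the centre of $U$ and mollify it. Since $\phi$ and $I$ are uniformly continuous, the resulting smooth functions show that $\beta\leq\beta'$.

The same test fields show that $\beta'=0$ implies \eqref{eq:integrability}. Conversely, under \eqref{eq:integrability} the field $\phi$ is a gradient on $U$, so $\beta'=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Apply Proposition~\ref{prop:single} to independent priors with density proportional to $e^{h}$, where $h$ nearly attains \eqref{eq:beta}. This gives $\limsup_{n}\sup_{m}n\inf_{\Pi}B_{m,n}(\Pi)\leq\beta$.

Conversely, suppose that $nB_{m,n}(\Pi)\to\beta_{1}<\infty$ along some sequence of $(n,m,\Pi)$ with $n\to\infty$. Then \eqref{eq:H} holds. Given $V\in\mathcal{V}$, choose $Q$ containing its support in its interior. Proposition~\ref{prop:circulation} and the Cauchy--Schwarz inequality give
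\[
\Big|\int V\tp\phi\Big|\leq\beta_{1}\Big(\int_{Q}V\tp IV/q\Big)^{1/2}.
\]
Take $q$ proportional to $(V\tp IV+\epsilon)^{1/2}$ and let $\epsilon\to0$. The right-hand side tends to $\beta_{1}\int(V\tp IV)^{1/2}$, so $\beta_{1}\geq\beta$ by Lemma~\ref{lem:dual}. The sequence of values of $m$ was arbitrary, which gives the uniformity.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:subtotal} and~\ref{cor:admissible}}

Separating positive and negative terms gives $\sum_{i}|b_{i}|\leq2p\max_{S,r}|\sum_{i\in S}b_{ir}|$. If Corollary~\ref{cor:subtotal} were false, there would be a sequence with $n\to\infty$ and $\sup_{U^{m}}m^{-1}\sum_{i}|b_{i}|=o(n^{-1})$. The $b_{i}$ are bounded, so \eqref{eq:H} would hold. Proposition~\ref{prop:circulation} would give $\int V\tp\phi=0$ for all $V\in\mathcal{V}$, and Lemma~\ref{lem:dual} would give \eqref{eq:integrability}, a contradiction.

Corollary~\ref{cor:admissible} follows from the complete class argument of \citet{wald1950}. Let $\hat{\theta}$ be admissible. It takes values in $\Theta^{m}$ almost surely, since projection would otherwise improve it. For estimators $\tilde{\theta}$ with values in $\Theta^{m}$, put
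\[
F(\Pi,\tilde{\theta})=\int E_{\theta}(\|\tilde{\theta}-\theta\|^{2}-\|\hat{\theta}-\theta\|^{2})\,\Pi(d\theta).
\]
This function is convex in $\tilde{\theta}$, and it is affine and continuous in $\Pi$ on a weakly compact convex set. The minimax theorem and admissibility give $\max_{\Pi}\inf_{\tilde{\theta}}F=\inf_{\tilde{\theta}}\max_{\Pi}F\geq0$. Hence $\hat{\theta}$ is Bayes for some prior, and it equals the corresponding posterior mean almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:efficiency}}

The estimators $\hat{\theta}_{i}^{W}$ are independent across groups. Writing $b_{i}^{W}$ for their biases, we obtain from Proposition~\ref{prop:single} and the Cauchy--Schwarz inequality that
\[
R_{m,n}(\hat{\theta}^{W})\leq1+O(n^{-1/2})+\sup_{U^{m}}n\sum_{i}(b_{i}^{W})\tp I(\theta_{i})b_{i}^{W}.
\]
The choice $W=I$ proves (3). Under \eqref{eq:integrability}, a potential $h$ for $\phi$ on $U$ extends to a $C^{2}$ function on $\Theta$, and $W=e^{h}\,\Id$ proves (2). Choosing $h$ that nearly attains \eqref{eq:beta} proves the upper bound in (1).

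For the lower bound we use the differential inequality method of \citet{hodges1951}. Fix $\epsilon\in(0,1)$. By Lemma~\ref{lem:dual}, there is a rectangle $U_{0}\subset\inter U$ whose constant \eqref{eq:beta} has square larger than $(1-\epsilon)\beta^{2}$. Apply Theorem~\ref{thm:bias} to $U_{0}$. For large $n$, every $m$ and every prior, there is $\theta^{0}\in U_{0}^{m}$ with
\[
\gamma^{2}\equiv n\sum_{i}b_{i}(\theta^{0})\tp I(\theta_{i}^{0})b_{i}(\theta^{0})\geq(1-\epsilon)\beta^{2}m/n,\qquad\gamma>0 .
\]
For $0\leq\lambda\leq2/\epsilon$, define
\[
w_{i}=nI(\theta_{i}^{0})b_{i}(\theta^{0})/\gamma,\qquad
\theta_{i}^{\lambda}=\theta_{i}^{0}-\lambda\,b_{i}(\theta^{0})/\gamma,\qquad
y(\lambda)=\sum_{i}w_{i}\tp b_{i}(\theta^{\lambda}).
\]
Then $y(0)=\gamma$ and $\sum_{i}w_{i}\tp(\theta_{i}^{\lambda}-\theta_{i}^{0})=-\lambda$. Each group moves by $O(n^{-1/2})$, so $\theta^{\lambda}\in U^{m}$ for large $n$. For the same reason, both the Fisher information for $\lambda$ and the denominator in $R_{m,n}$ are $1+O(n^{-1/2})$. The Cram\'er--Rao inequality gives
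\[
\{1+O(n^{-1/2})\}R_{m,n}(\hat{\theta}^{\Pi})\geq y(\lambda)^{2}+\{1-y'(\lambda)\}^{2}.
\]

The right-hand side is at least $1+\gamma^{2}-\epsilon$ for some $\lambda\in[0,2/\epsilon]$. Otherwise we would have $y'>\epsilon/2$ wherever $y\geq\gamma$. This would give $y(2/\epsilon)\geq\gamma+1$ and so $y(2/\epsilon)^{2}\geq1+\gamma^{2}$, a contradiction. Hence
\[
R_{m,n}(\hat{\theta}^{\Pi})\geq\{1-\epsilon-o(1)\}(1+\beta^{2}m/n)
\]
uniformly in $m$ and $\Pi$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
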